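\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}\newcommand{\Z}{\mathbb Z}\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\er}{Er}\DeclareMathOperator{\LR}{LR}\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tot}{Tot}\DeclareMathOperator{\Fil}{Fil}\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\St}{St}\DeclareMathOperator*{\holim}{holim}

\title{List Replicable Boosting with Majority-of-Majorities,\\ and the Price of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

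\begin{document}
\maketitle

\begin{abstract}
\noindent We study how the list size of a list replicable learner depends on its error. Two layers of majority voting boost any weak list replicable learner to error $\eps$ with a list of size $O(\ln(1/\eps))$ and nearly $1/\eps$ samples. We then show that the optimal list size can increase as the error decreases, which answers a question of Blondal, Hatami, Hatami, Lalov and Tretiak. On a finite domain it increases by at most one.
\end{abstract}

\section{Introduction}
A replicable learner \cite{ILPS} usually returns the same hypothesis on two independent samples, provided that the two runs share a random seed. Without a shared seed one asks instead that the output lie in a short list.

A \emph{partial class} on a domain $\cX$ is a set $\cC\subseteq\{-1,1,\star\}^{\cX}$. It is \emph{total} if $\star$ never occurs. A distribution $\cD$ on $\cX\times\{-1,1\}$ is \emph{realizable} if every finite sample from it is almost surely consistent with a member of $\cC$. A hypothesis is any $h:\cX\to\{-1,1\}$, and $\er_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. We assume measurability throughout.

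\begin{definition}[List replicability \cite{CMY,DPVV}]
A learner is \emph{$(\eps,L)$-list replicable} for $\cC$ if for every $\delta>0$ there is a sample size such that the following holds. For each realizable $\cD$ there are at most $L$ hypotheses, all of error at most $\eps$, one of which is the output with probability at least $1-\delta$. The least possible $L$ is $\LR(\cC,\eps)$, and $\LR(\cC)=\sup_{\eps>0}\LR(\cC,\eps)$.
\end{definition}

It is natural to ask whether a weak learner can make do with a shorter list than a strong one. For the class of all functions on $d$ points it cannot: Blondal, Hatami, Hatami, Lalov and Tretiak \cite{sphere}, answering a question from \cite{CCMY}, showed that the list size is $d$ at every error below $1/2$. They asked whether there is any total or partial class with
\[
\LR(\cC,\eps_1)>\LR(\cC,\eps_2)\qquad\text{for some }0<\eps_1<\eps_2<1/2
\]
\cite[Question 2.4]{sphere}. Zhang \cite[Section 22.5]{Zhang} returns to the question and leaves it open. This is the weak-to-strong problem for list replicability, and ordinary boosting says little about it. Each round multiplies the number of possible outputs by $L$, so going from error $1/2-\gamma$ to error $\eps$ gives a list of size $(1/\eps)^{O(\ln L/\gamma^2)}$.

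\subsection{Our contribution}
Our first result is a booster, \textsc{ListBoost}, in which list sizes add over the rounds. It builds on the majority-of-majorities of Larsen, Mathiasen and Svendsen \cite{LMS}.

\begin{theorem}[\textsc{ListBoost}]\label{thm:boost}
Let $\gamma,\eps\in(0,1/2)$. Let $\cW$ be a $(1/2-\gamma,L)$-list replicable learner for a partial class $\cC$, using $m$ samples for failure probability $1/(2L+2)$. Given black-box access to $\cW$, one can learn $\cC$ list replicably with error $\eps$
\begin{enumerate}
\item[(i)] with list size $1+(L-1)\lceil\ln(2/\eps)/(2\gamma^2)\rceil$;
\item[(ii)] for any $\alpha>0$, with list size $O(\ln(1/\eps))$ and $O(\eps^{-1-\alpha}\delta^{-6})$ samples, where the constants depend only on $\alpha,\gamma,L,m$.
\end{enumerate}
\end{theorem}

No booster can keep the list size fixed. The next theorem answers the question of \cite{sphere}, for every choice of $\eps_2$.

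\begin{theorem}[Accuracy has a price]\label{thm:gap}
For every $L\ge3$ and $\eps\in(0,1/2)$ there is a partial class $\cC$ on a finite domain with $\LR(\cC,\eps)\le L<\LR(\cC)$.
\end{theorem}

On finite domains this is the largest possible gap.

\begin{theorem}[The price is at most one]\label{thm:one}
Every total or partial class $\cC$ on a finite domain satisfies $\LR(\cC)\le\LR(\cC,\eps)+1$ for all $\eps\in(0,1/2)$.
\end{theorem}

So on a finite domain $\eps\mapsto\LR(\cC,\eps)$ takes either one value or two consecutive values on $(0,1/2)$, and both cases occur. Theorem~\ref{thm:one} gives no useful sample bound. We do not know whether it holds on infinite domains, where Theorem~\ref{thm:boost} is our best bound, or whether the class in Theorem~\ref{thm:gap} can be total.

\subsection{Related work}
The algorithm of \cite{LMS} runs a booster with a poor dependence on the error only at constant error. On top of it, it runs $O(\ln(1/\eps))$ rounds with capped mistake counts. Two-layer boosting itself goes back to Freund \cite{Freund}. In \cite{LMS} the resource saved is samples, and a shared seed is needed.

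List sizes were known to add in non-adaptive settings, namely for statistical queries \cite{DPVV} and for products of classes \cite{signrank}. We borrow the quantile coupling of \cite{signrank}. Rounding with a random shift after an iterated approximate computation is in the spirit of Saks and Zhou \cite{SZ}.

Total classes of finite Littlestone dimension have finite $\LR(\cC)$ \cite{BLM,CMY}, so Theorem~\ref{thm:boost}(ii) matters mainly for partial classes and as a black-box reduction. For finite total classes, Zhang \cite{Zhang} proves $\LR(\cC)=O(\ln(2|\cC|)\ln(2|\cX|))$. He also transports covers by reweighting distributions, and shows that the list size stabilizes below an error depending on $|\cX|$. We know of no earlier bound on $\LR(\cC)$ in terms of $\LR(\cC,\eps)$ alone.

The translation between learners and covers, or continuous maps, is due to \cite{CMY,CCMY,simplicial}. The proof of Theorem~\ref{thm:one} adapts ideas from Goodwillie's calculus of functors \cite{Goodwillie} and the configuration space filtration of mapping spaces \cite{BG,Arone}.

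\subsection{High-Level Ideas}
Lists multiply because the next distribution depends on which weak hypothesis was returned. We therefore boost with the weak learner's whole \emph{output distribution}, trimmed to at most $L$ atoms. The run is then a deterministic function of $\cD$, which we can estimate. At the end one random shift rounds all the mixtures together, and each round contributes only $L-1$ breakpoints.

The cost is that estimation errors grow by a factor in every round. A second layer of voting controls this. Ordinary boosting to error $\eps_0$ has a list of size $\mathrm{poly}(1/\eps_0)$, but its sensitivity to the weights is only $O(\ln(1/\eps_0))$. We use it as the bottom layer, with $\eps_0$ a small constant. Each top round then reduces the error by a factor polynomial in $1/\eps_0$, and amplifies estimation errors only by a polylogarithmic factor.

Theorems~\ref{thm:gap} and~\ref{thm:one} come from the topology of these output distributions. For the first, we build $k$ spheres of hypotheses, each wrong on one of $k$ groups of points. We glue in a cell which forces a learner with a short list to use all $k$ spheres together, and this is possible only at large error. For the second, we show that every obstruction disappears when one more hypothesis is allowed. The fact about learning that this uses is that the distributions on which a hypothesis has an advantage form a half-space.

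\section{Our List Replicable Boosting Algorithm}
A \emph{weight function} is a map $\mu:\cX\times\{-1,1\}\to(0,1]$. Let $\cD_\mu$ be the distribution proportional to $\mu\cD$. It is realizable if $\cD$ is. Rejection sampling produces a draw from it using at most $1/\inf\mu$ draws from $\cD$ in expectation.

\begin{definition}[Selector]
An \emph{$(\eps,L)$-selector} assigns to each realizable $\cD$ a probability distribution $\phi(\cD)$ on at most $L$ hypotheses, all of error at most $\eps$. It is \emph{$\Lambda$-stable} if always
\[
\|\phi(\cD_\mu)-\phi(\cD_\nu)\|_1\le\Lambda\|\ln\mu-\ln\nu\|_\infty .
\]
A \emph{sampler} with accuracy $\eta$ uses $n(\eta)$ draws from $\cD$ and outputs a hypothesis whose law is within $\ell_1$ distance $\eta$ of $\phi(\cD)$.
\end{definition}

We use two selectors, which are constructed in Section~\ref{sec:sub}.

\begin{lemma}[Trimming]\label{lem:trim}
An $(\eps,L)$-list replicable learner that uses $m$ samples for failure probability $1/(2L+2)$ yields a $16m$-stable $(\eps,L)$-selector with $n(\eta)=O(mL/\eta^2)$. The selector is continuous in total variation.
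\end{lemma}

\begin{lemma}[Bottom layer]\label{lem:bottom}
Let $\eps_0\in(0,1/2)$ and $T_0=\lceil\ln(1/\eps_0)/(2\gamma^2)\rceil$. The learner $\cW$ of Theorem~\ref{thm:boost} yields a $16mT_0$-stable $(\eps_0,L^{T_0})$-selector with $n(\eta)=O(\eta^{-3})$, where the constant depends on $\eps_0,\gamma,L,m$.
\end{lemma}

The top layer is Algorithm~\ref{alg}. It takes a $\Lambda$-stable $(\eps_0,L_0)$-selector $\phi$ with $\eps_0\in(0,1/2)$ and sets
\begin{gather*}
\kappa=\ln\frac{1-\eps_0}{\eps_0},\qquad \beta=2\sqrt{\eps_0(1-\eps_0)},\qquad T=\Big\lceil\frac{\ln(2/\eps)}{\ln(1/\beta)}\Big\rceil,\\
R=\Big\lceil\frac{\kappa L_0T}{\ln2}\Big\rceil,\qquad \eta=\frac{\delta}{4R(L_0+1)T(1+\kappa\Lambda)^T},\qquad N=\Big\lceil\frac{4L_0}{\eta^2}\Big\rceil .
\end{gather*}
Fix a linear order on the hypotheses. For a finitely supported distribution $p$ on hypotheses, put $\ell_p(x,y)=\Pr_{h\sim p}[h(x)\neq y]$. For $v\in(0,1)$, let $Q_p(v)$ be the least $h$ with $p(\{h':h'\le h\})\ge v$.

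\begin{algorithm}[ht]
\caption{\textsc{ListBoost}$_{\eps,\delta}(\phi)$}\label{alg}
\begin{algorithmic}[1]
\STATE $\hat M_1\equiv0$
\FOR{$t=1$ to $T$}
\STATE $\hat\mu_t\gets\exp(\kappa(\hat M_t-T/2))$
\STATE Run the sampler $N$ times with accuracy $\eta/2$ on fresh samples from $\cD_{\hat\mu_t}$
\STATE $\hat p_t\gets$ the empirical distribution of the $N$ outputs
\STATE $\hat M_{t+1}\gets\min(\hat M_t+\ell_{\hat p_t},\,T/2)$
\ENDFOR
\STATE Draw $u$ uniformly from $(0,1)$
\STATE \textbf{Return} the majority vote of $Q_{\hat p_t}((u+i)/R)$ over $1\le t\le T$ and $0\le i<R$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \textsc{ListBoost}}
The \emph{ideal run} is the same recursion with $p_t=\phi(\cD_{\mu_t})$ in place of $\hat p_t$. We write its variables without hats. They depend only on $\cD$. Let $H_u$ be its output for the shift $u$. The list will be $\{H_u:0<u<1\}$. We treat correctness, list size, sample complexity and failure probability in turn.

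\begin{lemma}[Correctness]
$\er_\cD(H_u)\le\eps$ for every $u$.
\end{lemma}
\begin{proof}
Write $\ell_t=\ell_{p_t}$. This function has values in $[0,1]$ and mean at most $\eps_0$ under $\cD_{\mu_t}$. Since $e^{\kappa\ell}\le1+(e^\kappa-1)\ell$ on $[0,1]$,
\[
\E_\cD\, e^{\kappa M_{t+1}}\le(1+(e^\kappa-1)\eps_0)\,\E_\cD\, e^{\kappa M_t}=2(1-\eps_0)\,\E_\cD\, e^{\kappa M_t}.
\]
Also $M_{T+1}=\min(\sum_t\ell_t,T/2)$ and $2(1-\eps_0)e^{-\kappa/2}=\beta$. Markov's inequality gives
\begin{equation}\label{eq:pot}
\Pr_\cD\Big[\sum_t\ell_t\ge T/2-s\Big]\le e^{\kappa s}\beta^T\qquad(s\ge0).
\end{equation}
A hypothesis $h$ in the support of $p_t$ gets within $1$ of $Rp_t(h)$ of the $R$ votes of round $t$. So the fraction of wrong votes in that round is at most $\ell_t+L_0/R$. Hence $H_u$ errs only where $\sum_t\ell_t\ge T/2-TL_0/R$. As $\kappa TL_0/R\le\ln2$, this has probability at most $2\beta^T\le\eps$.
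\end{proof}

\begin{lemma}[List size]
There are at most $1+(L_0-1)T$ distinct hypotheses $H_u$.
\end{lemma}
\begin{proof}
Each $Q_{p_t}$ is a left-continuous step function with at most $L_0-1$ jumps. A jump equals $(u+i)/R$ for at most one pair $(u,i)$. So $u\mapsto H_u$ is a left-continuous step function with at most $(L_0-1)T$ jumps.
\end{proof}

\begin{lemma}[Sample complexity]\label{lem:samples}
The expected number of draws from $\cD$ is at most $TN\,n(\eta/2)\,2^{T+1}/(\beta\eps)$.
\end{lemma}
\begin{proof}
We need $TN\,n(\eta/2)$ reweighted draws, and $\hat\mu_t\ge e^{-\kappa T/2}\ge(\beta/2)^T\ge\beta\eps/2^{T+1}$.
\end{proof}

\begin{lemma}[Failure probability]
The output differs from $H_u$ with probability at most $\delta/2$.
\end{lemma}
\begin{proof}
Condition on the first $t-1$ rounds. Since $\phi(\cD_{\hat\mu_t})$ has at most $L_0$ atoms, its expected $\ell_1$ distance from $\hat p_t$ is at most $\sqrt{L_0/N}+\eta/2\le\eta$. Capping is $1$-Lipschitz, so $\|\ln\hat\mu_t-\ln\mu_t\|_\infty\le\kappa\sum_{s<t}\|\hat p_s-p_s\|_1$. By stability, $E_t=\sum_{s\le t}\E\|\hat p_s-p_s\|_1$ satisfies $E_t\le(1+\kappa\Lambda)E_{t-1}+\eta$. Thus $E_T\le T\eta(1+\kappa\Lambda)^T$.

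We have $Q_{\hat p_t}(v)=Q_{p_t}(v)$ unless $v$ is within $\|\hat p_t-p_t\|_1$ of one of the at most $L_0+1$ partial sums of $p_t$, counting $0$ and $1$. So some vote differs from the ideal one with probability at most $2R(L_0+1)E_T\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Abort the algorithm if it exceeds $2/\delta$ times the bound of Lemma~\ref{lem:samples}. By the four lemmas it is then $(\eps,1+(L_0-1)T)$-list replicable.

For (i), use Lemma~\ref{lem:trim}. Then $L_0=L$ and $\beta=\sqrt{1-4\gamma^2}\le e^{-2\gamma^2}$.

For (ii), use Lemma~\ref{lem:bottom} with a constant $\eps_0$. The list size is $O(\ln(1/\eps))$, and the number of samples is
\[
O\big(\eps^{-1}\delta^{-6}\,T^{O(1)}\,(2(1+\kappa\Lambda)^5)^T\big).
\]
The last factor is $O(\eps^{-a})$ for $a=\ln(2(1+\kappa\Lambda)^5)/\ln(1/\beta)$. As $\eps_0\to0$ we have $\kappa\Lambda=O(m\gamma^{-2}\ln^2(1/\eps_0))$ and $\ln(1/\beta)\sim\frac12\ln(1/\eps_0)$, so $a\to0$. Choose $\eps_0$ with $a<\alpha$.
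\end{proof}

\section{Subroutines}\label{sec:sub}
\subsection{Trimming}
\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $\tau=1/(2L+2)$, let $p_h$ be the probability that the learner outputs $h$ on $\cD$, and put $q_h=\max(p_h-\tau,0)$. Then $q$ vanishes off the list and $\|q\|_1\ge1-\tau-L\tau=1/2$. Set $\phi(\cD)=q/\|q\|_1$. Every nonzero $q'\ge0$ satisfies
\begin{equation}\label{eq:norm}
\big\|\,q/\|q\|_1-q'/\|q'\|_1\big\|_1\le4\|q-q'\|_1 .
\end{equation}
The learner sees $m$ samples, so $\|\phi(\cD)-\phi(\cD')\|_1\le4m\|\cD-\cD'\|_1$. If $\|\ln\mu-\ln\nu\|_\infty=a$, then $\cD_\nu\ge e^{-2a}\cD_\mu$ and hence $\|\cD_\mu-\cD_\nu\|_1\le4a$. This proves stability.

The sampler runs the learner $N'$ times, forms $\hat q$ from the empirical frequencies $\hat p$ in the same way, and draws from $\hat q/\|\hat q\|_1$. It outputs anything if $\hat q=0$, in which case the bound in \eqref{eq:norm} is at least $2$. We have $\E\|\hat p-p\|_2^2\le1/N'$, and $\hat q-q$ has at most $2/\tau$ nonzero entries. So $\E\|\hat q-q\|_1\le\sqrt{2/(\tau N')}$, and $N'=O(L/\eta^2)$ suffices.
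\end{proof}

\subsection{The bottom layer}
\begin{proof}[Proof of Lemma~\ref{lem:bottom}]
Let $\phi$ be the trimmed selector of $\cW$. Run the ideal recursion for $T_0$ rounds, with the step size $\kappa$ belonging to error $1/2-\gamma$. In round $t$, draw a single $h_t\sim\phi(\cD_{\mu_t})$ and let $\ell_t$ indicate its mistakes. Let $\phi^*(\cD)$ be the law of the majority of $h_1,\dots,h_{T_0}$. There are at most $L^{T_0}$ histories. The proof of \eqref{eq:pot} applies to each of them and bounds the error by $e^{-2\gamma^2T_0}\le\eps_0$.

Now compare the processes on $\cD_\mu$ and $\cD_\nu$. After a common history they query $\phi$ at $\cD_{\mu\mu_t}$ and $\cD_{\nu\mu_t}$. So the laws of the next draw are within $16m\|\ln\mu-\ln\nu\|_\infty$. Summing over the rounds proves stability.

The sampler for $\phi^*$ calls the sampler for $\phi$ with accuracy $\eta/(2T_0)$ in each round. This takes $O(\eta^{-2})$ draws in expectation, and we abort after $4/\eta$ times that bound.
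\end{proof}

\subsection{From selectors to learners}
When $\cX$ is finite, the realizable distributions form a finite simplicial complex $\Delta_\cC$, and continuity alone is enough.

\begin{lemma}\label{lem:finite}
Let $\cX$ be finite, and let $\psi$ be a continuous map from $\Delta_\cC$ to the distributions on hypotheses with at most $L$ atoms.
\begin{enumerate}
\item[(a)] If $\psi$ is an $(\eps,L)$-selector, then $\LR(\cC,\eps)\le L$.
\item[(b)] If all hypotheses in $\psi(\cD)$ are correct on all the heaviest points of $\cD$, for every $\cD$, then $\LR(\cC)\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Output a heaviest atom of $\psi(\hat\cD)$, where $\hat\cD$ is the empirical distribution. It is an atom of $\psi(\cD)$ once $\|\psi(\hat\cD)-\psi(\cD)\|_1<1/L$, and $\psi$ is uniformly continuous.

(b) Apply $\psi$ to the distribution proportional to $\min(\cD,\eps/|\cX|)$. The resulting hypotheses are correct on all points of $\cD$-mass at least $\eps/|\cX|$. So this is a continuous $(\eps,L)$-selector, and (a) applies.
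\end{proof}

\section{Accuracy Has a Price}
We prove Theorem~\ref{thm:gap}. Put $d=L-1\ge2$, fix an integer $k>1/\eps$, and let $r=k(d-1)+1$. We view a point of a simplicial complex as a distribution on its vertices.

\subsection{The class}
Let $S_1,\dots,S_k$ be copies of the unit $\ell_1$ sphere in $\mathbb R^{d+1}$, each with vertices $\pm e_1,\dots,\pm e_{d+1}$. Let $E$ be the boundary of an $r$-simplex. Colour its vertices with $1,\dots,k$, using every colour. Let $P$ be the join of $E$ with two \emph{poles}, so $P$ is an $r$-sphere. Put $B_0=P\sqcup S_1\sqcup\dots\sqcup S_k$.

Connect each piece of $B_0$ by an edge to one new vertex. Then attach an $(r+1)$-cell that imposes the relation
\begin{equation}\label{eq:rel}
[P]=[\cdots[[S_1,S_2],S_3],\dots,S_k]
\end{equation}
in $\pi_r$, where the right side is an iterated Whitehead product. By simplicial approximation and subdivision away from $B_0$, the result is homotopy equivalent, relative to $B_0$, to a finite simplicial complex $B$ that has $B_0$ as an induced subcomplex. Vertices outside $B_0$ are called \emph{free}.

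A vertex of $S_i$ is in \emph{conflict} with its antipode, with all vertices of the spheres $S_{i'}$ for $i'\ne i$, with the vertices of colour $i$, and with both poles. There are no other conflicts. A vertex set is \emph{independent} if it contains no conflict. Every simplex of $B$ is independent.

The domain $\cX$ has a point for each vertex and a point for each conflicting pair. A vertex $v$ \emph{owns} the labelled point $(v,1)$. For a conflicting pair $x$, one member owns $(x,1)$ and the other owns $(x,-1)$. The class $\cC$ has one partial concept for each simplex of $B$, consisting of the labelled points owned by its vertices.

\subsection{A short list at error $\eps$}
\begin{lemma}
$\LR(\cC,\eps)\le d+1$.
\end{lemma}
\begin{proof}
Moving the mass of each labelled point to its owner maps $\Delta_\cC$ continuously to $B$. For each independent set there is a hypothesis that is correct on everything the set owns. By Lemma~\ref{lem:finite}(a), it suffices to find a $d$-dimensional complex $K$ whose vertices are independent sets, and a continuous $f:B\to K$, such that every set in the support of $f(b)$ has $b$-mass at least $1-\eps$.

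For each facet of $S_i$, take the set consisting of its vertices, the free vertices, and the vertices of $E$ whose colour is not $i$. The facets of $S_i$ correspond to the corners of $[-1,1]^{d+1}$. Triangulating the boundary of this cube without new vertices gives a $d$-sphere $K_i$ on these sets. Let $I_0$ consist of the free vertices and the vertices of $P$. Join $I_0$ to each $K_i$ by one edge. This is $K$, and it is simply connected.

We first define $f_0:B_0\to K$. On $S_i$, multiply $b\in\mathbb R^{d+1}$ by $(d+1)/\eps$ and clip each coordinate to $[-1,1]$. This gives a point of $K_i$. Every set in its support contains all vertices of $b$-mass at least $\eps/(d+1)$, so it misses mass at most $\eps$.

On $P$, take a face of $E$ with one vertex of each colour. Choose a small $r$-ball so close to its barycentre that, throughout the ball, any one colour together with the poles has mass at most $\eps$. This is possible as $1/k<\eps$. On this ball \emph{every} vertex of $K$ is accurate enough. Let $f_0=I_0$ on the rest of $P$. On the ball, let $f_0$ represent the iterated Whitehead product of the maps $f_0|_{S_i}$.

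The map $f_0$ respects \eqref{eq:rel}, so it extends to $B$. Write $b=sb_0+(1-s)b_1$ with $b_0\in B_0$ and $b_1$ supported on free vertices. Put $f(b)=f_0(s'b_0+(1-s')b_1)$, where $s'=\min(1,s/\eps)$. This map is continuous. All vertices of $K$ contain the free vertices, so the requirement holds when $s\le\eps$. When $s\ge\eps$ it holds because $f(b)=f_0(b_0)$.
\end{proof}

\subsection{No short list at small error}
\begin{lemma}
$\LR(\cC)>d+1$.
\end{lemma}
\begin{proof}
Suppose not. Lemma~\ref{lem:trim} gives a continuous $(\eps',d+1)$-selector with $\eps'<|\cX|^{-2}$. Given $b\in B$, spread the mass of each vertex evenly over the points it owns, and apply the selector. Replace each hypothesis by the set of vertices all of whose points it labels correctly. This gives a continuous map $\psi:B\to K'$, where $K'$ is the $d$-skeleton of the simplex on all independent sets. By the choice of $\eps'$,
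\begin{equation}\label{eq:heavy}
\text{every set in the support of $\psi(b)$ contains every heaviest vertex of $b$.}
\end{equation}

\emph{A map to a wedge of spheres.} Fix $i$. Send an independent set to the corner of $[-1,1]^{d+1}$ whose $a$-th coordinate is $1$ exactly when the set contains the vertex $e_a$ of $S_i$. Extend affinely to $K'$. The image has dimension at most $d$, so it misses an interior point of the cube. Projecting from that point gives a map $\rho_i$ from $K'$ to the boundary of the cube. We regard this boundary as $S^d$ with base point $(-1,\dots,-1)$. The subcomplex $K'_i$ spanned by the sets disjoint from $S_i$ goes to the base point.

The $d$-skeleton of $(S^d)^k$ is the wedge $\Theta=\bigvee_{i=1}^kS^d$. By cellular approximation, $(\rho_1,\dots,\rho_k)$ is homotopic to a map $\rho:K'\to\Theta$. We perform the approximation on each simplex $c$ inside the product of the factors $i$ with $c\not\subseteq K'_i$. Then $\rho(K'_i)$ lies in the wedge $\Theta_i$ of all spheres except the $i$-th.

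Let $b\in S_i$ have heaviest vertex $\pm e_a$. By \eqref{eq:heavy}, the $a$-th coordinates of $b$ and $\rho_i\psi(b)$ have the same nonzero sign. So the segment between them avoids the origin, and $\rho_i\psi|_{S_i}$ has degree one. Also $\psi(b)\in K'_{i'}$ for all $i'\neq i$. Thus $\rho\psi|_{S_i}$ is homotopic to the inclusion of the $i$-th sphere. By \eqref{eq:rel}, $\rho\psi|_P$ represents the iterated Whitehead product of the $k$ inclusions.

\emph{The contradiction.} Both poles map to the base point. So the meridians of $P$ define a map $g$ from $E$ to the loop space $\Omega\Theta$. The ring $H_*(\Omega\Theta)$ is the free associative algebra on generators $x_1,\dots,x_k$, one per sphere \cite{BS}, and Whitehead products correspond up to sign to graded commutators \cite{Samelson}. Hence $g_*[E]=\pm[\cdots[x_1,x_2],\dots,x_k]$. This is nonzero, since $x_1\cdots x_k$ has coefficient $\pm1$. Let $p_i:\Omega\Theta\to\Omega\Theta$ be induced by collapsing the $i$-th sphere. Each $p_i$ kills this commutator, so $\prod_i(1-p_i)$ fixes $g_*[E]$.

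On the other hand, let $e\in E$ have a heaviest vertex of colour $i$. At every point of the meridian through $e$, this vertex or a pole is heaviest. Both are in conflict with all of $S_i$. By \eqref{eq:heavy}, the loop $g(e)$ lies in $\Theta_i$ and is fixed by $p_i$. The points of a simplex of the barycentric subdivision of $E$ share a heaviest vertex. So $g_*[E]$ is represented by a sum of singular simplices, each fixed by some $p_i$. The $p_i$ commute, so $\prod_i(1-p_i)$ annihilates this chain. Thus $g_*[E]=0$, a contradiction.
\end{proof}

\section{The Price Is at Most One}
We prove Theorem~\ref{thm:one}. Let $n=|\cX|$ and $d=\LR(\cC,\eps)-1$, and let $\phi$ be a continuous $(\eps,d+1)$-selector. If $d=0$, then $\phi$ is constant on each simplex of $\Delta_\cC$ and correct at its vertices, so Lemma~\ref{lem:finite}(b) applies. Assume $d\ge1$.

\subsection{Reduction to an obstruction problem}
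Let $\cP$ be the poset of nonempty sets $S$ of labelled points in which no $x$ has both labels. Let $\cP_\cC$ consist of the sets consistent with a member of $\cC$. Write $\Delta(S)$ for the simplex of distributions on $S$. We identify $\cD$ with the vector $(\cD(x,1)-\cD(x,-1))_x$. Then the simplices $\Delta(S)$ form the unit $\ell_1$ sphere of $\mathbb R^n$, and $\er_\cD(h)<1/2$ means $\langle\cD,h\rangle>0$. For a set $J$ of hypotheses, let $V_J$ be the part of the sphere where $\langle\cD,h\rangle>0$ for all $h\in J$.

Cut the faces of the sphere along all hyperplanes $\langle\cD,h\rangle=0$. Let $N$ be the nerve of the poset of the resulting cells, that is, their barycentric subdivision. Let $N(S)$ be its part in $\Delta(S)$. For a cell $q$ and $S\in\cP$ define
\begin{align*}
F(q)&=\text{the $d$-skeleton of the simplex on }\{h:\langle\cD,h\rangle>0\text{ in the interior of }q\},\\
G(S)&=\text{the $(d+1)$-skeleton of the simplex on }\{h:h\text{ is correct on }S\}.
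\end{align*}
Both vertex sets are nonempty, so $F(q)$ is $(d-1)$-connected and $G(S)$ is $d$-connected. The complex $F(q)$ grows with $q$, and $G(S)$ shrinks as $S$ grows.

We now add auxiliary variables. Let $\cF$ be the category of nonempty finite sets and all maps, and put $k=2n$. For $Y=(Y_1,\dots,Y_k)\in\cF^k$ let $|Y|$ be the join $Y_1*\dots*Y_k$. Define diagrams on $\cP^{\rm op}\times\cF^k$ by
\[
W(S,Y)=\holim_{q\subseteq\Delta(S)}F(q)*|Y|,\qquad \Phi(S,Y)=G(S)*|Y| .
\]
Concretely, $W(S,Y)$ is the space of maps on $\Delta(S)$ that send each closed cell $q$ into $F(q)*|Y|$. Both diagrams contain $|Y|$, in $W$ as the constant maps. Below, $\Ext$ is taken in the derived category of diagrams of abelian groups, and $[e]$ raises homological degrees by $e$.

\begin{lemma}[No obstructions]\label{lem:main}
$\Ext^{r+1}\big(C_*(W,|Y|),\pi_r\Phi\big)=0$ for every $r\ge2$.
\end{lemma}

We use three published results.
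\begin{enumerate}
\item[(T1)] \emph{Obstruction theory for diagrams} \cite{DK}. Let $A\to W$ and $A\to\Phi$ be maps of diagrams of spaces, with all values of $\Phi$ simply connected. If $\Ext^{r+1}(C_*(W,A),\pi_r\Phi)=0$ for all $r\ge2$, then there are an objectwise weak equivalence $W'\to W$ and a map $W'\to\Phi$.
\item[(T2)] \emph{Convergence of the homology spectral sequence}, a special case of \cite[Section 3]{Bousfield}. Let $X^\bullet$ be the cosimplicial replacement of a diagram of $2n$-connected spaces on a finite poset whose nerve has dimension less than $n$. Then the natural map $C_*(\Tot X^\bullet)\to\Tot C_*(X^\bullet)$ to the normalized product total complex is a quasi-isomorphism.
\item[(T3)] \emph{The higher Blakers--Massey theorem} \cite[Theorem 2.3]{Goodwillie}. If $A$ is simply connected, then $A\to\holim_{\emptyset\ne U\subseteq\{1,\dots,j\}}A*U$ is $(j+1)$-connected.
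\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\mathcal U$ be the poset of nonempty finite subsets of $\mathbb N$, which maps to $\cF$. Letting $j\to\infty$ in (T3), once for each variable, shows that $G(S)\to\holim_{\mathcal U^k}\Phi(S,\cdot)$ is a weak equivalence.

For $S\in\cP_\cC$, the restrictions $\phi|_{\Delta(S)}\in W(S,Y)$ are compatible with all maps in the diagram. So $W$ has a nonempty homotopy limit over $\cP_\cC^{\rm op}\times\mathcal U^k$. By Lemma~\ref{lem:main} and (T1), so does $\Phi$. Hence $\holim_{\cP_\cC^{\rm op}}G$ is nonempty.

The nerve of $\{S'\in\cP_\cC:S'\supseteq S\}$ is the set of $\cD\in\Delta_\cC$ in which all points of $S$ are heaviest. A point of the last homotopy limit is therefore a continuous map on $\Delta_\cC$ that sends each $\cD$ into $G(S)$, where $S$ is its set of heaviest points. Lemma~\ref{lem:finite}(b) gives $\LR(\cC)\le d+2$.
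\end{proof}

It remains to prove Lemma~\ref{lem:main}. We bound $\Ext$ in the variables $Y$ and $S$ separately and then combine the bounds. Fix $r$, and put $j=\lfloor(r-1)/(d+k)\rfloor$.

\subsection{The auxiliary variables}
Let $\tilde\Z[\,\cdot\,]$ denote the kernel of the augmentation $\Z[\,\cdot\,]\to\Z$, and let $\theta(Y)=\bigotimes_i\tilde\Z[Y_i]=\tilde H_{k-1}(|Y|)$. The next lemma is a variant of Pirashvili's vanishing lemma \cite{Pirashvili}.

\begin{lemma}\label{lem:Y}
For each $S$ and $w\ge1$, $\Ext^s_{\cF^k}(\theta^{\otimes w},\pi_r\Phi(S,\cdot))=0$ whenever $s>k(j-w)$.
\end{lemma}
\begin{proof}
For a functor $\pi$ on $\cF^k$, adding a point to $Y_i$ induces an injection, because the inclusion of sets has a retraction. Let $\partial_i\pi$ be the cokernel.

Take $\pi=\pi_r\Phi(S,\cdot)$. The space $\Phi(S,Y)$ is homotopy equivalent to a wedge of $(d+k+1)$-spheres. Each point added to $Y_i$ attaches a cone along a null-homotopic inclusion, and so wedges on more such spheres. By Hilton's theorem \cite{Hilton}, $\pi_r$ of such a wedge is the sum, over basic Whitehead products, of $\pi_r(S^{a(d+k)+1})$, where $a$ is the length of the product. Only products that involve all $j+1$ new summands contribute to $\partial_i^{j+1}\pi$. Since $(j+1)(d+k)+1>r$, we get $\partial_i^{j+1}\pi=0$.

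Tensoring with $\Z[Y_i]$ is exact. It takes the projective functor represented by an object to the one represented by that object with a point added to its $i$-th set. So the sequence $0\to\tilde\Z[Y_i]\to\Z[Y_i]\to\Z\to0$ gives $\Ext^s(A\otimes\tilde\Z[Y_i],\pi)\cong\Ext^s(A,\partial_i\pi)$ for all functors $A$ and $\pi$. The group in the lemma is therefore $\Ext^s(\Z,\pi')$, where $\pi'=\partial_1^w\cdots\partial_k^w\pi$. If $w>j$ then $\pi'=0$.

Otherwise, resolve $\Z$ by the tensor product over $i$ of the complexes $\dots\to\Z[Y_i^2]\to\Z[Y_i]$. This is a projective resolution, as each $Y_i$ is nonempty. Mapping into $\pi'$ gives a $k$-fold cosimplicial group. Normalize it by dividing out all cofaces except the zeroth in each direction. The term of multidegree $(s_1,\dots,s_k)$ is then $\partial_1^{s_1}\cdots\partial_k^{s_k}\pi'$ evaluated at one-point sets. It vanishes unless every $s_i\le j-w$.
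\end{proof}

\subsection{Convexity}
For $R\in\cP$ let $P_R$ be the diagram on $\cP^{\rm op}$ with value $\Z$ at each $S\subseteq R$ and $0$ elsewhere. The projective diagrams are the summands of sums of these. Call a bounded complex $M$ of diagrams \emph{small} if $\Ext^s(M,\pi)=0$ for all $s>0$ and all diagrams $\pi$. Equivalently, $M$ is quasi-isomorphic to a bounded complex of projectives in homological degrees at most $0$. Cochains of degree $p$ have homological degree $-p$.

Smallness is preserved by extensions and by lowering degrees. It is also preserved by objectwise tensor products of complexes of free abelian groups, since $P_R\otimes P_{R'}$ is $P_{R\cap R'}$ or $0$.

Let $1_J$ be the coefficient system with value $\Z$ on cells whose interior lies in $V_J$, and $0$ on the others. Put $\Gamma_J(S)=C^*(N(S);1_J)$. It has a basis given by the simplices of $N(S)$ with interior in $V_J$. Since $\Delta(S)$ is contractible, $\Gamma_\emptyset\simeq\Z$.

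\begin{lemma}\label{lem:convex}
If $J\ne\emptyset$, then $\Gamma_J$ is small.
\end{lemma}
\begin{proof}
Let $\square_S$ be the face of $[-1,1]^\cX$ on which coordinate $x$ equals $y$ for all $(x,y)\in S$. For a simplex $c$ of $N$, let $U(c)\in\cP$ be the support of its interior points. Let $O_c$ be the union of the facets $\square_{\{(x,-y)\}}$ over $(x,y)\in U(c)$. If $U(c)\subseteq S$, then $\square_S\cap O_c$ is empty. Otherwise it is a nonempty union of faces with a common vertex, hence contractible. So the cellular complex $C_*(\square_S,\square_S\cap O_c)$ resolves $\Z$ if $c$ lies in $N(S)$, and is acyclic otherwise. Thus $\Gamma_J$ is quasi-isomorphic to the total complex
\[
S\longmapsto\bigoplus_{c\,:\ \mathrm{int}(c)\subseteq V_J}C_*(\square_S,\square_S\cap O_c)[-\dim c],
\]
in which the coboundary from $c$ to a coface $c'$ uses the inclusion $O_c\subseteq O_{c'}$.

The cells of $\square_S$ are the $\square_R$ with $R\supseteq S$. Such a cell is not contained in $O_c$ exactly when $c$ lies in
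\[
\St(R)=\{\cD:\ y\cD_x\ge0\text{ for all }(x,y)\in R\}.
\]
Filter by $a=n-|R|=\dim\square_R$. The quotients are sums of complexes $P_R\otimes C_R[a]$, where $C_R$ is a finite free complex computing the compactly supported cohomology of $V_J\cap\St(R)$. It suffices to show that this cohomology vanishes below degree $a$, with any coefficients.

Partition $V_J\cap\St(R)$ according to the set $R'\subseteq R$ of inequalities that are strict. The cone over each nonempty part is convex and relatively open, and lies in an open half-space because $J\neq\emptyset$. So the part is an open cell of dimension $a+|R'|-1$. Only $R'=\emptyset$ can give dimension below $a$. If that cell is present, pick any $z\in R$. As $V_J$ is open, the cells for $\emptyset$ and $\{z\}$ together form a closed subset homeomorphic to a closed half-space. This subset has no compactly supported cohomology, and all the remaining cells have dimension at least $a$.
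\end{proof}

Let $A(q)=\tilde H_d(F(q))$, a free abelian group. For $w\ge2$ let $D_w(S)\subseteq N(S)^w$ consist of the tuples with two equal entries, and define
\[
M_w(S)=C^*\big(N(S)^w,D_w(S);\,A\boxtimes\dots\boxtimes A\big),
\]
using normalized cochains. The symmetric group $\Sigma_w$ acts by permuting factors, twisted by the $(d+k)$-th power of the sign. It acts freely on the simplices outside $D_w(S)$. So $M_w(S)$ is a bounded complex of free $\Z[\Sigma_w]$-modules.

\begin{lemma}\label{lem:M}
For $w\ge2$, the complex $M_w$ is quasi-isomorphic to a bounded complex of projective diagrams on $\cP^{\rm op}\times\Sigma_w$ in degrees at most $0$.
\end{lemma}
\begin{proof}
First ignore the action. The augmented chain complex of $F(q)$ gives an exact sequence
\[
0\to A\to C_d\to\dots\to C_{-1}\to0,\qquad C_i=\bigoplus_{|J|=i+1}1_J .
\]
So $M_w$ is built, by extensions and lowering degrees, from the complexes $C^*(N(S)^w,D_w(S);1_{J_1}\boxtimes\dots\boxtimes1_{J_w})$. If all $J_a$ are empty this complex is acyclic, since $\Delta(S)^w$ and $D_w(S)$ are both star-shaped about a point of the diagonal.

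Otherwise, apply Mayer--Vietoris to the cover of $D_w(S)$ by the sets where two given entries agree. This builds the complex, again by extensions and lowering degrees, from the cochains of $N(S)^w$ and of its partial diagonals. By the Eilenberg--Zilber theorem each of these is a tensor product of complexes $\Gamma_J$, where each $J$ is the union of the $J_a$ in a block of a partition of $\{1,\dots,w\}$. At least one $J$ is nonempty, and $\Gamma_\emptyset\simeq\Z$. By Lemma~\ref{lem:convex} the product is small. Hence $M_w$ is small.

Now restore the action. The terms of $M_w$ are objectwise free over $\Z[\Sigma_w]$ and $\cP$ is a finite poset, so $M_w$ has a finite projective resolution. Unless $M_w$ is acyclic, there is a largest $s$ such that $\Ext^s_{\cP^{\rm op}\times\Sigma_w}(M_w,\pi)\ne0$ for some $\pi$. This functor of $\pi$ is right exact, so it is also nonzero on the induced module $\Z[\Sigma_w]\otimes\pi$, which maps onto $\pi$. That module is also coinduced. Shapiro's lemma gives $\Ext^s_{\cP^{\rm op}}(M_w,\pi)\ne0$, and so $s\le0$.
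\end{proof}

\subsection{Combining the bounds}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
We have $W=\Tot X^\bullet$ with $X^p=\prod_cE_c$. Here $c=(q_0\le\dots\le q_p)$ runs over the $p$-simplices of $N(S)$, and $E_c=F(q_p)*|Y|$. The space $E_c$ is $2n$-connected, and its only reduced homology is $A(q_p)\otimes\theta$, in degree $d+k$. By (T2), $C_*(W)$ is quasi-isomorphic to the total complex of $\Z[X^p]=\bigotimes_c\Z[E_c]$, where spaces are replaced by their singular simplicial sets.

Give $\tilde\Z[E_c]\subseteq\Z[E_c]$ weight one, and let $\Fil^w$ be the part of the tensor product of weight at least $w$. Projections and diagonals preserve this filtration. So it is cosimplicial, and natural in $S$ and $Y$. Its quotients are
\[
\gr^w=\bigoplus_{|I|=w}\ \bigotimes_{c\in I}\tilde\Z[E_c],
\]
where $I$ runs over sets of $p$-simplices. Modulo higher weight, a diagonal sends $x\in\tilde\Z[E_c]$ to the sum of its copies in the two factors. Hence $\gr^w$ is the cosimplicial group of $\Sigma_w$-invariant cochains on $N(S)^w$ that vanish on $D_w(S)$, with coefficients $\bigotimes_{a=1}^w\tilde\Z[E_{c_a}]$. These coefficients have homology only in degree $w(d+k)$. Since the action is free, invariants agree with coinvariants, and
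\begin{equation}\label{eq:layer}
\Tot\gr^w\simeq\big(M_w\otimes_{\Sigma_w}\theta^{\otimes w}\big)[w(d+k)]\qquad(w\ge2).
\end{equation}

\emph{Weights at least two.} By Lemma~\ref{lem:M}, the complex \eqref{eq:layer} is built from summands of sums of $P_R\otimes\theta^{\otimes w}$, in degrees at most $w(d+k)$. We have $\Ext^s(P_R\otimes\theta^{\otimes w},\pi_r\Phi)=\Ext^s_{\cF^k}(\theta^{\otimes w},\pi_r\Phi(R,\cdot))$. By Lemma~\ref{lem:Y}, $\Ext^s(\Tot\gr^w,\pi_r\Phi)$ can be nonzero only if $w\le j$ and
\begin{equation}\label{eq:count}
s\le w(d+k)+k(j-w)\le j(d+k)\le r-1 .
\end{equation}

\emph{Weights zero and one.} We work relative to $|Y|$, so the piece to consider is the cone of $C_*(|Y|)\to\Tot(\Fil^0/\Fil^2)$. Both sides map onto $\gr^0=\Z$, and $\Delta(S)$ is contractible. So this cone is quasi-isomorphic to
\[
C^*\big(N(S);C_*(F*|Y|,|Y|)\big)\simeq C^*\big(N(S);C_*(F)\big)\otimes\theta\,[k].
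\]
The unaugmented complex $C_*(F)$ consists of sums of $1_J$ with $J\neq\emptyset$, in degrees at most $d$. By Lemma~\ref{lem:convex}, the cone is $M_1\otimes\theta\,[d+k]$ for a small complex $M_1$. So \eqref{eq:count} holds for it with $w=1$.

\emph{The tail.} The normalized complex of $\gr^w$ vanishes in cosimplicial degrees $p>wn$. Hence the $p$-th normalized column of $\Fil^w$ has homology only in total degrees at least $(d+k)\max(w,p/n)-p\ge\max(nw,p)$. This tends to infinity with $p$, so $\Tot\Fil^w$ has homology only in degrees at least $nw$. Thus $\Ext^{r+1}(\Tot\Fil^{r+2},\pi_r\Phi)=0$.

The complex $C_*(W,|Y|)$ is a finite extension of this tail, the layers \eqref{eq:layer} with $2\le w\le r+1$, and the piece of weight at most one. The group $\Ext^{r+1}(\,\cdot\,,\pi_r\Phi)$ vanishes on each of them.
\end{proof}

\end{document}
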